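# Optimal Private Generative Bootstrap via Secret Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A private generative bootstrap publishes a map from block weights to estimates, after which posterior draws cost no further privacy. We determine how close such a map can be to the exact blocked Bayesian bootstrap. Split $n$ records at random into $S$ blocks of size $b$, and fix the parameter dimension $d$ and the privacy budget. If privacy must hold for each realized partition, as in Sohn and Ročková (2026), the minimax squared error is of order $S/n^2$. A secret partition improves this polynomially. At every block size, the minimax error becomes $n^{-2}$ for $d=1$ and $S^{1-2/d}/n^2$ for $d\ge3$, and it is within a squared logarithm of $n^{-2}$ for $d=2$. The upper bounds hold for all regular smooth convex losses. For continuous data we find a critical block size, $d/2$. With fixed $b<d/2$, no private generator has error below order $n^{-1-2b/d}$ when the score is absolutely continuous. For a mean whose data density is bounded above and below on a cube, this rate is attained without any smoothness, and every fixed $b\ge d/2$ gives error $n^{-2}$ up to logarithms. In that model, blocks of constant size make the entire bootstrap map almost as cheap to privatize as one point estimate.

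## 1 Introduction

An estimate computed from sensitive records should come with a statement of uncertainty, and differential privacy (DP) must cover both. The Bayesian bootstrap (Rubin, 1981) produces such a statement by minimizing a randomly weighted loss. Its generative form learns the map from weights to minimizers once and then evaluates it as often as needed (Shin et al., 2024). Sohn and Ročková (2026) privatize this map. Their Private Generative Bayesian Bootstrap (PGBB) groups the records at random and gives each group one weight, with the aim of concealing an individual inside a group.

Three lines of research bear on how much a random group can conceal. Private resampling methods target confidence sets rather than the map itself (Chadha et al., 2024; Wang et al., 2025; Pandey et al., 2026). Work on aggregation protects labels by perturbing each group total or by randomly weighting its members (Brahmbhatt et al., 2023; Javanmard et al., 2024), and the shuffle model hides who sent each locally randomized message (Balle et al., 2019; Asi et al., 2024). Private synthetic data approximate the empirical measure in Wasserstein distance at the optimal rate $(n\epsilon)^{-1/d}$ for $d\ge2$ (Boedihardjo et al., 2024; He et al., 2023). The last line is closest to ours, and corresponds to blocks of size one. To our knowledge, the optimal error for larger secret blocks has not been determined.

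We use the criterion in the convergence theorem for PGBB: the mean squared distance between the released map and the exact blocked solution at the same weights. The privacy guarantee of PGBB is proved for each fixed partition and then averaged, although the partition is never published. This raises two questions. How much accuracy can a mechanism gain from the secrecy of the partition? And how large must a block be before it hides its members?

We give three answers, stated here for a fixed budget. First, privacy for each fixed partition forces an error of order $S/n^2$, whereas a secret partition allows $S^{1-2/d}/n^2$ for $d\ge3$ and no less (Section 3). Second, the matching mechanism rests on a Gaussian approximation of all block sums jointly, with an error that does not depend on the block size. Third, for the mean of continuous data the factor $S^{1-2/d}$ improves to $S^{1-2b/d}$, so polynomial growth disappears exactly when $b\ge d/2$ (Section 4). The Supplementary Material (SM) contains a table of rates, the algorithm and all proofs.

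## 2 Private Release of the Blocked Bootstrap

### 2.1 Differential Privacy

Let $n=Sb$ with $S\ge2$. Let $\pi:[n]\to[S]$ be a uniformly random partition into blocks $I_1,\dots,I_S$ of size $b$, independent of the data $\mathbf X_n$. A randomized map is $(\epsilon,\delta)$-DP if its output laws on data sets differing in one record satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$. We use composition, post-processing, group privacy and the Laplace mechanism as in Dwork and Roth (2014).

**Definition 2.1.** A mechanism $\mathcal M(\mathbf X_n,\pi)$ is *conditionally private* if it is $(\epsilon,\delta)$-DP for every fixed $\pi$. It is *marginally private* if it is $(\epsilon,\delta)$-DP when $\pi$ is treated as part of its internal randomness.

The first property implies the second, and PGBB has the first. The second is ordinary worst-case DP for a curator who does not publish $\pi$. It makes no assumption on the data. Throughout, $n^{-1/2}\le\epsilon\le1$ and $0\le\delta\le\epsilon/10$.

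### 2.2 Blocked Bootstrap and Generator Error

For $\mathbf u\sim\mathrm{Dirichlet}(\gamma\mathbf 1_S)$, let $\theta^\star(\mathbf u)$ minimize $\sum_i u_{\pi(i)}\,l(\theta,X_i)/b$ over a compact convex set $\Theta\subset\mathbb R^d$. We work under the following conditions, which are implied by those of Sohn and Ročková.

- **(A1)** $X_1,\dots,X_n$ are i.i.d. from $F$.
- **(A2)** $l(\theta,x)$ is convex and $C^3$ in $\theta$, with derivatives of orders one to three bounded by $K$ on $\Theta$.
- **(A3)** The minimizer $\theta_\infty$ of $\mathbb E\,l(\theta,X)$ is at distance at least $\rho>0$ from $\partial\Theta$, and $H_\infty:=\mathbb E\nabla^2l(\theta_\infty,X)\succeq\mu I$ with $\mu>0$.

A mechanism outputs a function $G$ on the simplex. Its error is
$$\Delta(\mathcal M,F):=\mathbb E\|G(\mathbf u)-\theta^\star(\mathbf u)\|^2,$$
averaged over the data, the partition, the mechanism and a fresh $\mathbf u$. This is the quantity bounded in their Theorem 3.1.

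We let $\gamma$ range over a fixed compact subset of $(0,\infty)$. This covers their calibrated concentration $\gamma^\star$, which lies in $[1/3,1]$ for $S\ge3$. Constants in $\lesssim$ may depend on this subset and on $d,K,\rho,\mu,\Theta$, but not on $n,S,\epsilon$.

The *mean problem* has $l(\theta,x)=\|\theta-x\|^2/2$, data in $[0,1]^d$ and $\Theta=[-1,2]^d$. It satisfies (A2–3) for every $F$.

### 2.3 Reduction to Block Sums

For $z_1,\dots,z_n\in\mathbb R^d$, let $T(z)=T(z;\pi)$ be the vector of block sums $T_s(z)=\sum_{i\in I_s}z_i$. In the mean problem, $\theta^\star(\mathbf u)=\sum_su_sT_s(\mathbf X_n)/b$. Since $\mathbb Eu_su_t=(\gamma+\mathbf 1\{s=t\})/\{S(S\gamma+1)\}$, any $a_1,\dots,a_S\in\mathbb R^d$ satisfy
$$\mathbb E\Big\|\frac1b\sum_su_sa_s\Big\|^2\asymp\frac{\|a\|_*^2}{n^2},\qquad \|a\|_*^2:=\sum_s\|a_s\|^2+\Big\|\sum_sa_s\Big\|^2.\tag{1}$$
Thus $n^2\Delta$ measures the total error in releasing the block sums. SM S2.1 extends this reduction to general losses by linearizing at a private pilot estimate.

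## 3 Minimax Analysis for Arbitrary Data

### 3.1 The Gain from a Secret Partition

We begin with an elementary benchmark for the class that contains PGBB.

**Proposition 3.1.** *Under (A1–3), a conditionally private mechanism attains $n^2\Delta\lesssim\min\{n,S/\epsilon^2\}$. In the mean problem with $F$ uniform, every conditionally private mechanism has $n^2\Delta\gtrsim\min\{n,S/\epsilon^2\}$.*

No network architecture or training schedule can therefore remove the factor $S$ from PGBB. The privacy term in its convergence bound shows no such growth explicitly, so the network constants or the other terms must carry it.

Our first main result removes a power of $S$. Define
$$R_1(x)=1,\qquad R_2(x)=\log^2(2+x),\qquad R_d(x)=x^{1-2/d}\quad(d\ge3).$$

**Theorem 3.1.** *(i) For every loss satisfying (A2), there is a marginally private mechanism with $\delta=0$ such that, for all $F$ satisfying (A3),*
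$$n^2\Delta(\mathcal M,F)\lesssim\epsilon^{-2}+\epsilon^{-1}R_d(S\epsilon).\tag{2}$$
*(ii) In the mean problem, every marginally private mechanism has $n^2\sup_F\Delta\gtrsim\epsilon^{-2}$. For $d\ge3$, it has $n^2\sup_F\Delta\gtrsim\epsilon^{-2}+\epsilon^{-1}R_d(S\epsilon)$. Both bounds hold with the supremum restricted to $F$ with covariance at least $I/13$.*

Hence (2) is the minimax rate for $d\ne2$. Its first term is the cost of one private mean. The second is the additional cost of the whole map, and it depends on the number of blocks but not on their size.

For $d\ge3$ and $S\epsilon\ge1$, each block sum is released with root mean squared error of order $(S\epsilon)^{-1/d}$, compared with $1/\epsilon$ for the Laplace mechanism. Even without blocking, where $S=n$, the error at a fixed budget is $o(1/n)$ and so is negligible against the posterior variance. By Proposition 3.1, this is impossible under conditional privacy.

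### 3.2 Gaussian Approximation within Cells

Privatizing all $n$ records as synthetic data would give (2) with $n$ in place of $S$. To do better, we divide the data space into only about $S\epsilon$ cells. We privatize the cell counts, the cell means and one pooled covariance, and replace the variation within cells by Gaussian noise. Restoring covariance after microaggregation is an idea of Oganian and Karr (2006), and our treatment of counts follows He et al. (2023).

The difficulty is that rounding $b$ records to their cell means moves a block sum by $\sqrt b$ cell diameters. The next result shows that the Gaussian replacement leaves an error of only a constant number of diameters. Let $\Pi$ subtract the average over blocks from each entry of a vector in $(\mathbb R^d)^S$, and let $\mathcal H$ be its range. A $d\times d$ matrix acts on $\mathcal H$ entrywise.

**Proposition 3.2.** *Partition $z_1,\dots,z_n\in\mathbb R^d$ into cells of diameter at most $\tau$. Let $r_i$ be $z_i$ minus the mean of its cell, and set*
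$$V=\sum_ir_ir_i^\top,\qquad \Sigma=\frac{nV}{S(n-1)}.$$
*Let $N$ be the table counting the records of each cell in each block. Then $\pi$ can be coupled with a standard Gaussian vector $Z$ in $\mathcal H$, independent of $N$, so that*
$$\mathbb E\|T(r)-\Sigma^{1/2}Z\|^2\le100\,d^4S\tau^2.$$

The bound is free of $b$, of the number of cells and of the conditioning of $\Sigma$. The proof adapts the exchangeable-pair argument of Bonis (2020) to swaps within a cell.

**Remark 3.1.** Our mechanisms are specified by a joint law of $(G,\pi)$ in which $\pi$ is uniform and independent of the data. Conditioning on $\pi$ gives a mechanism in the sense of Definition 2.1. A curator who draws the partition internally needs only the marginal law of $G$. Algorithm 1 in the SM samples it without constructing the coupling.

## 4 Critical Block Size for Continuous Data

The distributions behind Theorem 3.1(ii) are discrete, so that a rare record remains visible in the fractional part of a block sum. With continuous data, the $\binom nb$ possible block sums fill space, and larger blocks begin to help. Counting these sums gives a lower bound for every loss.

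**Theorem 4.1.** *Suppose (A1–3) hold and $\nabla l(\theta_\infty,X)$ has a Lebesgue density on $\mathbb R^d$. There are $c,C>0$, depending on $l$ and $F$ but not on $n$ or $b$, such that every marginally private mechanism satisfies*
$$n^2\Delta(\mathcal M,F)\ge c\,S\binom nb^{-2/d}-C.$$
*In particular, $n^2\Delta\gtrsim n^{1-2b/d}$ for fixed $b<d/2$ and large $n$.*

This holds even if the mechanism knows $F$. The argument is related to the subset-sum reconstruction attack of Asi et al. (2024). Our second main result shows that the exponent is exact over a class with no smoothness. For $\Lambda>1$, let $\mathcal D_\Lambda$ consist of the laws on $[0,1]^d$ with a density between $1/\Lambda$ and $\Lambda$.

**Theorem 4.2.** *Consider the mean problem with $b,d,\Lambda,\epsilon$ fixed and $\delta=1/n$. There is a marginally private mechanism such that*
$$n^2\sup_{F\in\mathcal D_\Lambda}\Delta(\mathcal M,F)\lesssim n^{1-2b/d}+(\log n)^{C},$$
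*with constants depending on $b,d,\Lambda,\epsilon$. Consequently, the minimax error over $\mathcal D_\Lambda$ is of exact order $n^{-1-2b/d}$ if $b<d/2$. It lies between orders $n^{-2}$ and $n^{-2}(\log n)^C$ if $b\ge d/2$.*

For example, pairs suffice in dimensions three and four, while singletons do not. The mechanism draws $S$ independent points from a private estimate of the convolution $F^{*b}$ and matches them to the blocks one at a time. Although $F$ cannot be estimated at the parametric rate, convolution densities can be (Frees, 1994). We show that in Wasserstein distance this survives privacy up to logarithms, because large Fourier coefficients are few.

**Remark 4.1.** At $\gamma^\star$, Theorem 4.1 of Sohn and Ročková bounds the expected $W_1$ distance between the projected, $\sqrt n$-scaled blocked and ordinary bootstrap laws by $O(S^{-1/2})$. For a generator, the bound becomes $O(S^{-1/2}+\sqrt{n\Delta})$. Under conditional privacy, Proposition 3.1 keeps this expression above order $n^{-1/4}$ for every $S$. In the setting of Theorem 4.2, secret blocks of size $\lceil d/2\rceil$ reduce it to $n^{-1/2}$ up to logarithms.

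## 5 Discussion

Random groups do conceal their members, but the gain is lost when privacy is certified one partition at a time. With a secret partition, the optimal error is governed by the dimension. For the mean of continuous data, the useful block size is a constant, so privacy no longer requires a small number of blocks.

The results have several limits. They concern approximation of the map at matched weights, and the lower bounds do not apply to samplers that only need the correct output law. The constants grow with $d$, and we make no claim about numerical performance. We have not determined the logarithmic factors for $d=2$ in Theorem 3.1 or for $b\ge d/2$ in Theorem 4.2. Finally, Theorem 4.1 covers general losses, but its matching upper bound is proved only for the mean.

---

# Supplementary Material (SM)

## S1 Further Discussion

### S1.1 Comparison of Rates

Table S1 gives the minimax order of $n^2\Delta$ in the mean problem, for $d\ge3$ and a fixed budget.

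| Privacy | Data | Block size | $n^2\Delta$ |
|---|---|---|---|
| Conditional | arbitrary, or uniform | any | $S$ |
| Marginal | arbitrary | any | $S^{1-2/d}$ |
| Marginal | $\mathcal D_\Lambda$ | fixed $b<d/2$ | $S^{1-2b/d}$ |
| Marginal | $\mathcal D_\Lambda$ | fixed $b\ge d/2$ | between $1$ and $(\log n)^C$ |

### S1.2 Algorithm

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, and let $n_Q$ count the inputs in $Q$. Set $J=\lceil d^{-1}\log_2(2+S\epsilon)\rceil$. The cells are the cubes of $\mathcal Q_J$, and they have diameter $\tau=\sqrt d\,2^{-J}$.

**Algorithm 1** (private block sums of $z_1,\dots,z_n\in[0,1]^d$). Each of steps 1–4 uses the Laplace mechanism with budget $\epsilon/4$.

1. Release noisy counts $\hat n_Q$ for $Q\in\mathcal Q_j$ and $1\le j\le J$, giving level $j$ a budget $\epsilon_j\propto2^{j(d-2)/2}$. Choose nonnegative integer cell counts $\tilde n_Q$ with total $n$ that minimize $\sum_j4^{-j}\sum_{Q\in\mathcal Q_j}|\tilde n_Q-\hat n_Q|$. Counts of larger cubes are obtained by addition.
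2. For each cell $Q$ with lower corner $o_Q$, release $\hat\sigma_Q=\sum_{z_i\in Q}(z_i-o_Q)+\zeta_Q$, where $\zeta_Q$ is the noise. If $\tilde n_Q>0$, let $y_Q$ be the projection of $o_Q+\hat\sigma_Q/\tilde n_Q$ onto the closure of $Q$. Let $y$ consist of $\tilde n_Q$ copies of each $y_Q$.
3. Release the matrix $V$ of Proposition 3.2 and project it onto the positive semidefinite cone to obtain $\tilde V$. Set $\tilde\Sigma=n\tilde V/\{S(n-1)\}$.
4. Release a noisy version $\tilde T_+$ of $T_+=\sum_iz_i$.
5. Draw a uniform partition $\pi'$ and an independent standard Gaussian $Z$ in $\mathcal H$. Output
$$\tilde T=\Pi T(y;\pi')+\tilde\Sigma^{1/2}Z+(\tilde T_+/S,\dots,\tilde T_+/S).$$

## S2 Proofs

### S2.1 Common Notation and Lemmas

Let $e_1,\dots,e_S$ be the standard basis of $\mathbb R^S$, so that $T(z)=\sum_ie_{\pi(i)}\otimes z_i$. We also write $\Pi$ for the centering matrix on $\mathbb R^S$.

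**Lemma S1.** *If $\sum_ir_i=0$, then $T(r)$ has mean zero and covariance $\Pi\otimes\frac{n}{S(n-1)}\sum_ir_ir_i^\top$. Hence $\mathbb E\|\Pi T(z)\|^2\le\sum_i\|z_i\|^2$ for every $z$.*

*Proof.* The vectors $f_i=\Pi e_{\pi(i)}$ are centered and exchangeable, and they sum to zero. Thus $\mathbb Ef_if_i^\top=\Pi/S$ and $\mathbb Ef_if_j^\top=-\Pi/\{S(n-1)\}$ for $i\ne j$. Expanding $T(r)=\sum_if_i\otimes r_i$ gives the covariance. For the last claim, take $r_i=z_i-\bar z$ and use $(S-1)n\le S(n-1)$. ∎

**Lemma S2.** *Let $P,P'$ be the output laws of an $(\epsilon,\delta)$-DP map on two random data sets that can be coupled to differ in at most $1/\epsilon$ records. Then $P(A^c)+P'(A)\ge1/4$ for every event $A$.*

*Proof.* Group privacy gives $P(A)\le eP'(A)+e\delta/\epsilon$. Therefore $P(A^c)+P'(A)\ge(1-e/10)/e>1/4$. ∎

**Lemma S3.** *Let $a\ge n^{-1/2}$. Suppose $\tilde\theta\in\Theta$ and $\tilde H\succeq\mu I$ are within $O(a)$ of $\theta_\infty$ and $H_\infty$ in $L^4$. With $z_i=\nabla l(\tilde\theta,X_i)$,*
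$$\mathbb E\Big\|\theta^\star(\mathbf u)-\tilde\theta+\tilde H^{-1}\frac1b\sum_su_sT_s(z)\Big\|^2\lesssim a^4.$$
*Such a pair, with $a=(n\epsilon)^{-1/2}$, can be released with $(\epsilon/2,0)$-DP without using $\pi$.*

*Proof.* For probability weights $w$, put $L_w=\sum_iw_il(\cdot,X_i)$ and
$$A_w=\|\nabla L_w(\theta_\infty)\|+\|\nabla^2L_w(\theta_\infty)-H_\infty\|.$$

**Localization.** Fix $\theta_c\in\Theta$ and $\lambda\ge0$. Every minimizer $\theta$ of $L_w+\lambda\|\cdot-\theta_c\|^2/2$ satisfies
$$\|\theta-\theta_\infty\|\lesssim A_w+\lambda.\tag{S1}$$
Indeed, if $A_w+\lambda$ is below a small constant, the objective is $\mu/2$-strongly convex on a ball of fixed radius about $\theta_\infty$. Its gradient at the center is $O(A_w+\lambda)$, and convexity then gives (S1). Otherwise (S1) follows from the boundedness of $\Theta$.

For weights independent of the data, the two terms of $A_w$ are norms of weighted sums of independent, centered, bounded variables. So $\mathbb E[A_w^4\mid w]\lesssim(\sum_iw_i^2)^2$. The blocked weights satisfy
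$$\mathbb E\Big(\sum_iw_i^2\Big)^2\le b^{-2}S\sum_s\mathbb Eu_s^4\lesssim n^{-2},$$
and the same bound holds for uniform weights.

**Linearization.** Take the blocked weights and let $A=A_w+\|\tilde\theta-\theta_\infty\|+\|\tilde H-H_\infty\|$. If $A$ is small, then $\theta^\star$ is interior by (S1), and
$$0=\nabla L_w(\tilde\theta)+\bar H(\theta^\star-\tilde\theta),$$
where $\bar H$ averages $\nabla^2L_w$ over the segment between the two points. Both $\|\bar H-\tilde H\|$ and $\|\theta^\star-\tilde\theta\|$ are $O(A)$. The vector in the lemma equals $\tilde H^{-1}(\tilde H-\bar H)(\theta^\star-\tilde\theta)$, which is $O(A^2)$. If $A$ is not small, that vector is bounded and hence again $O(A^2)$. Finally, $\mathbb EA^4\lesssim a^4$.

**Private pilot.** Use uniform weights and $\lambda=a$. By strong convexity, the regularized minimizer has sensitivity at most $2K/(\lambda n)$, as in Chaudhuri et al. (2011). Add Laplace noise of scale $O(1/(\lambda n\epsilon))=O(a)$ and project onto $\Theta$. By (S1), the result $\tilde\theta$ has the required accuracy. Then add Laplace noise of scale $O(1/(n\epsilon))$ to $n^{-1}\sum_i\nabla^2l(\tilde\theta,X_i)$ and project onto the convex set $\{H\succeq\mu I\}$, which contains $H_\infty$. ∎

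**Reduction for upper bounds.** Suppose the block sums of arbitrary points in a cube can be released privately with $\mathbb E\|\tilde T-T\|_*^2\le R$. Apply this with budget $\epsilon/2$ to the scores of Lemma S3, which lie in $[-K,K]^d$, and output
$$G(\mathbf u)=\tilde\theta-\tilde H^{-1}\frac1b\sum_su_s\tilde T_s.$$
Given the data and the pilot, $\pi$ is still uniform, so composition applies to either notion of privacy. By (1) and Lemma S3,
$$n^2\Delta\lesssim R+\epsilon^{-2}.\tag{S2}$$

**Reduction for lower bounds.** In the mean problem, project $G$ orthogonally onto the linear functions of $\mathbf u$, in $L^2$ of the Dirichlet law. Write the projection as $\sum_su_s\tilde T_s/b$. This is post-processing and does not increase the error, so (1) gives
$$\mathbb E\|\tilde T-T(\mathbf X_n)\|_*^2\lesssim n^2\Delta.\tag{S3}$$
For a general loss and fixed $F$, project $-H_\infty(G-\theta_\infty)$ instead. Lemma S3 with $(\tilde\theta,\tilde H)=(\theta_\infty,H_\infty)$ and $a=n^{-1/2}$ yields
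$$\mathbb E\|\tilde T-T(z)\|_*^2\lesssim n^2\Delta+1,\qquad z_i=\nabla l(\theta_\infty,X_i).\tag{S4}$$

### S2.2 Proof of Proposition 3.1

**Lemma S4.** *Let $F$ be uniform on $[0,1]^d$, and let $I\subset[n]$ be a fixed set of size $m$. Every $(\epsilon,\delta)$-DP estimate of $\sum_{i\in I}X_i$ has mean squared error $\gtrsim\min\{m,\epsilon^{-2}\}$.*

*Proof.* Write the first coordinate of $X_i$ as $(\beta_i+U_i)/2$, with $\beta_i$ a fair bit and $U_i$ uniform. Condition on all the data except $(\beta_i)_{i\in I}$. The task is then to estimate $B=\sum_{i\in I}\beta_i$. Let $p_j=P(B=j)$, let $v_j$ be the mean squared error given $B=j$, and put $k=\lfloor\min\{\sqrt m,1/\epsilon\}\rfloor$.

The bit vectors given $B=j$ and given $B=j+k$ can be coupled to differ in $k$ places. Lemma S2, applied to the event that the estimate is below $j+k/2$, gives $v_j+v_{j+k}\ge k^2/16$. By unimodality,
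$$\sum_j\min(p_j,p_{j+k})\ge1-k\max_jp_j\ge1-\sqrt{2/\pi}.$$
Hence $\sum_jp_jv_j\gtrsim k^2$. ∎

For the lower bound in the proposition, condition on $\pi$, apply Lemma S4 to each block, and use (S3).

For the upper bound, the Laplace mechanism applied to $T$ gives $R\lesssim S/\epsilon^2$. Setting every $\tilde T_s=\tilde T_+/S$ instead gives $R\lesssim n+\epsilon^{-2}\lesssim n$ by Lemma S1. Use the better of the two in (S2). ∎

### S2.3 Proof of Proposition 3.2

Write $Y=T(r)\in\mathcal H$.

**Exchangeable pairs.** Let $p=\{i,j\}$ range over the unordered pairs within a common cell. Let $q_p$ be the reciprocal of the size of that cell, and put $\xi_p=r_i-r_j$. Swapping the block labels of $i$ and $j$ changes $Y$ by
$$D_p=(e_{\pi(j)}-e_{\pi(i)})\otimes\xi_p,\qquad\|D_p\|^2\le2\tau^2.$$
The swap preserves $N$ and the law of $\pi$, and it reverses the sign of $D_p$. We have
$$\sum_pq_pD_p=-Y,\qquad\sum_pq_p\xi_p\xi_p^\top=V,\qquad\sum_pq_p\mathbb ED_pD_p^\top=2\Pi\otimes\Sigma.\tag{S5}$$
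The first two identities hold because the residuals sum to zero in each cell. The third follows from the first, Lemma S1 and the equality in law of $Y+D_p$ and $Y$.

**Interpolation.** Let $Z$ be an independent standard Gaussian in $\mathcal H$. For $t\in[0,1]$, set
$$c_t=\sqrt{1-t},\qquad\Gamma_t=t\Sigma+2\tau^2I,\qquad Y_t=c_tY+\Gamma_t^{1/2}Z.$$
Given $N$, the laws of $Y_t$ solve the continuity equation with velocity
$$v_t=\mathbb E\Big[-\frac{Y}{2c_t}+\frac12\Sigma\Gamma_t^{-1/2}Z\ \Big|\ N,Y_t\Big].$$
The $W_2$ distance between the endpoints of such a path is at most the integral of the $L^2$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). By Minkowski's inequality, $Y_0$ and $Y_1$ therefore have a coupling, conditional on $N$, whose overall $L^2$ cost is at most $\int_0^1\|v_t\|_{L^2}\,dt$.

Fix $t\in(0,1)$. For $D\in\mathcal H$, define
$$a(D)=c_t\Gamma_t^{-1/2}D,\qquad\mathcal E(D)=e^{a(D)\cdot Z-\|a(D)\|^2/2},\qquad h(D)=\frac{D(\mathcal E(D)-1)}{c_t}.$$
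Note that $\|a(D_p)\|\le1$. For bounded $\phi$, the swap symmetry and a Gaussian change of measure give
$$0=\mathbb E\big[D_p\{\phi(N,Y_t)+\phi(N,Y_t+c_tD_p)\}\big]=\mathbb E\big[D_p\{1+\mathcal E(D_p)\}\phi(N,Y_t)\big].$$
Put $\Psi=\sum_pq_ph(D_p)$. Summing over $p$ and using (S5) gives $\mathbb E[\Psi\mid N,Y_t]=2\mathbb E[Y\mid N,Y_t]/c_t$. With $\bar\Psi=\mathbb E[\Psi\mid Z]$, Jensen's inequality yields
$$4\|v_t\|_{L^2}\le\|\Psi-\bar\Psi\|_{L^2}+\|\bar\Psi-2\Sigma\Gamma_t^{-1/2}Z\|_{L^2}.\tag{S6}$$

**Fluctuation term.** We have $\mathbb E_Z(\mathcal E(D_p)-1)^2=e^{\|a(D_p)\|^2}-1\le2\|a(D_p)\|^2$. Hence, by (S5),
$$\sum_pq_p\mathbb E\|h(D_p)\|^2\le4\tau^2\sum_pq_p\mathbb ED_p^\top\Gamma_t^{-1}D_p\le8\tau^2Sd/t.$$
The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
$$\mathbb E\|\Psi-\bar\Psi\|^2\le\frac1{2n}\sum_{k<k'}\mathbb E\|\Psi^{kk'}-\Psi\|^2,$$
where $\Psi^{kk'}$ is computed after swapping the labels of $k$ and $k'$. Only pairs $p$ meeting $\{k,k'\}$ are affected, and their total weight is at most 2. By Cauchy–Schwarz, each summand is at most $8\sum_{p\cap\{k,k'\}\ne\emptyset}q_p\mathbb E\|h(D_p)\|^2$. Each $p$ meets at most $2n$ pairs $\{k,k'\}$, so
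$$\|\Psi-\bar\Psi\|_{L^2}^2\le64\tau^2Sd/t.\tag{S7}$$

**Mean term.** By (S5), the last vector in (S6) equals
$$c_t^{-1}\sum_pq_p\,\mathbb E_\pi\big[D_p\{\mathcal E(D_p)-1-a(D_p)\cdot Z\}\big].$$
Let $D'_{p'}$ be computed from an independent partition, and put $x=a(D_p)\cdot a(D'_{p'})\in[-1,1]$. The squared $L^2$ norm of this vector is
$$c_t^{-2}\sum_{p,p'}q_pq_{p'}\mathbb E\big[(D_p\cdot D'_{p'})(e^x-1-x)\big].$$
Since $D_p$ is symmetric, we may replace $e^x-1-x$ by $\sinh x-x$, whose modulus is at most $|x|^3$.

Let $\kappa$ be the inner product of the $\mathbb R^S$ factors of $D_p$ and $D'_{p'}$. Then $D_p\cdot D'_{p'}=\kappa\,\xi_p\cdot\xi_{p'}$ and $x=c_t^2\kappa\,\xi_p^\top\Gamma_t^{-1}\xi_{p'}$. As $|\kappa|\le2$ and $P(\kappa\ne0)\le4/S$, we have $\mathbb E\kappa^4\le64/S$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Then
$$|\xi_p^\top\Gamma_t^{-1}\xi_{p'}|^3\le d^2\sum_k\frac{|\xi_{p,k}|^3|\xi_{p',k}|^3}{(t\lambda_k+2\tau^2)^3},\qquad\sum_pq_p|\xi_{p,k}|^3\le\tau V_{kk}\le\tau S\lambda_k.$$
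Together with $|\xi_p\cdot\xi_{p'}|\le\tau^2$, this gives
$$\|\bar\Psi-2\Sigma\Gamma_t^{-1/2}Z\|_{L^2}^2\le64d^2S\tau^4\sum_k\frac{\lambda_k^2}{(t\lambda_k+2\tau^2)^3}.\tag{S8}$$

**Assembling.** Since $\int_0^1\lambda(t\lambda+2\tau^2)^{-3/2}dt\le\sqrt2/\tau$, (S6)–(S8) imply
$$\int_0^1\|v_t\|_{L^2}\,dt\le4\tau\sqrt{Sd}+2\sqrt2\,d^2\tau\sqrt S.$$
In the resulting coupling, redefine $Z=\Gamma_1^{-1/2}Y_1$. It is standard Gaussian given $N$, and hence independent of $N$. Each of $Y_0-Y$ and $Y_1-\Sigma^{1/2}Z$ has $L^2$ norm at most $\tau\sqrt{2Sd}$. The total is at most $10d^2\tau\sqrt S$. ∎

### S2.4 Proof of Theorem 3.1(i)

By (S2), it suffices to couple Algorithm 1 with $T(z;\pi)$ for arbitrary inputs $z$. Let $m_Q$ be the mean of the inputs in cell $Q$, and let $m_i$ be the mean of the cell containing $z_i$.

**Privacy.** The $\ell_1$ sensitivities are 2 for each level of counts, $O(\tau)$ in step 2 and $O(1)$ in step 4. Adding a point $z$ to a cell with $k$ points and mean $m$ adds $\frac k{k+1}(z-m)(z-m)^\top$ to $V$, so the sensitivity in step 3 is $O(\tau^2)$. Step 5 is post-processing. The output is therefore $(\epsilon,0)$-DP.

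**Matching the synthetic points.** The true counts are feasible in step 1. Hence $E:=\sum_j4^{-j}\sum_{Q\in\mathcal Q_j}|\tilde n_Q-n_Q|$ is at most twice the same weighted sum of the absolute noises, and
$$\mathbb EE\lesssim\sum_{j=1}^J\frac{2^{j(d-2)}}{\epsilon_j}\lesssim\frac1\epsilon\Big(\sum_{j=1}^J2^{j(d-2)/2}\Big)^2=:B_J.$$
Match the points $m_i$ to the points of $y$ greedily, first within cells and then within successively larger dyadic cubes. After level $j$, a cube $Q\in\mathcal Q_j$ holds $|\tilde n_Q-n_Q|$ unmatched points. The pairs matched across cells thus have total squared length $O(E)$.

In a cell with $n_Q,\tilde n_Q\ge1$, we have $\|y_Q-m_Q\|\le\tau$ and
$$\tilde n_Q\|y_Q-m_Q\|\le\|\zeta_Q\|+\tau|\tilde n_Q-n_Q|.$$
The pairs matched in this cell cost at most $\tau\|\zeta_Q\|+\tau^2|\tilde n_Q-n_Q|$. Ordering $y$ by the matching, we obtain
$$\mathbb E\sum_i\|m_i-y_i\|^2\lesssim B_J+2^{Jd}\tau^2/\epsilon\lesssim B_J.\tag{S9}$$

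**Coupling.** Take $(\pi,Z)$ from Proposition 3.2, independently of the Laplace noises. Given $(\pi,Z)$, draw $\pi'$ uniformly among the partitions with the same table $N$ as $\pi$. Because $Z$ is independent of $N$, the partition $\pi'$ is uniform and independent of $Z$, as step 5 requires. Also $T(m;\pi')=T(m;\pi)$. Therefore
$$\Pi\{T(z;\pi)-\tilde T\}=\Pi T(m-y;\pi')+\{T(r;\pi)-\Sigma^{1/2}Z\}+(\Sigma^{1/2}-\tilde\Sigma^{1/2})Z.$$

The first term has second moment $O(B_J)$ by Lemma S1 and (S9). The second has second moment $O(S\tau^2)$ by Proposition 3.2. For the third, use the inequality $\|V^{1/2}-\tilde V^{1/2}\|_F^2\le\operatorname{tr}|V-\tilde V|$ of Powers and Størmer (1970), which gives a second moment $O(\tau^2/\epsilon)$. The total $\sum_s\tilde T_s=\tilde T_+$ has mean squared error $O(\epsilon^{-2})$. Thus
$$\mathbb E\|\tilde T-T\|_*^2\lesssim\epsilon^{-2}+B_J+S\tau^2.$$
Since $2^{Jd}\asymp2+S\epsilon$, both $B_J$ and $S\tau^2$ are $\lesssim\epsilon^{-1}\{1+R_d(S\epsilon)\}$. ∎

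### S2.5 Proof of Theorem 3.1(ii)

Lemma S4 with $I=[n]$, applied to $\sum_s\tilde T_s$, gives $n^2\Delta\gtrsim\epsilon^{-2}$ by (S3). The uniform law used there has covariance $I/12$. It remains to prove $n^2\sup_F\Delta\gtrsim S(S\epsilon)^{-2/d}$ when $S\epsilon\ge32$.

**Construction.** Put $k=1/(4\epsilon)$ and $M=\lfloor S\epsilon/32\rfloor$, so that $S/256\le Mk\le S/128$. Choose $2M$ points $x_{g,+},x_{g,-}$, for $g\in[M]$, in $[1/4,3/4]^d$ with mutual distances at least $2\varrho$, where $\varrho\le1/8$ and $\varrho\asymp M^{-1/d}$.

For $v\in\{+,-\}^M$, define $F_v$ as follows. For each $g$, a record has type $g$ with probability $k/n$, and then equals $x_{g,v_g}$. Such records are called *marked*. An unmarked record is uniform on $\{0,1\}^d$. The covariance of $F_v$ is at least $I/5$. Draw $v$ uniformly, and let $n_g$ count the records of type $g$.

**Accurate sums reveal the marked records.** Let $A_{g,\pm}$ count the blocks for which $\tilde T_s$ is at distance less than $\varrho$ from $x_{g,\pm}+\mathbb Z^d$. Define
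$$\mathrm{Err}_g=|A_{g,v_g}-n_g|+A_{g,-v_g}.$$
Let $B$ count the blocks with $\|\tilde T_s-T_s\|\ge\varrho$, and let $C$ count the marked records that share a block with another marked record.

Unmarked records vanish modulo $\mathbb Z^d$. So a block with at most one marked record and error below $\varrho$ is counted correctly. Any other block contributes at most one plus its number of marked records to the total error. Hence
$$\sum_g\mathrm{Err}_g\le2B+2C,\qquad\mathbb EC\le Mk\,(b-1)\frac{Mk}n\le\frac{Mk}{128}.\tag{S10}$$

**Privacy prevents accurate counts.** Condition on the types, the unmarked records and all signs except $v_g$. The two possible data sets differ in $n_g$ records. If $1\le n_g\le1/\epsilon$, apply Lemma S2 to the event $\{A_{g,+}\ge n_g/2\}$. It shows that the two conditional expectations of $\mathrm{Err}_g$ sum to at least $n_g/8$. By size-biasing and Markov's inequality,
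$$\mathbb E[n_g\mathbf 1\{n_g\le1/\epsilon\}]=k\,P\{\mathrm{Bin}(n-1,k/n)<\lfloor1/\epsilon\rfloor\}\ge k/2.$$
Thus $\mathbb E\,\mathrm{Err}_g\ge k/32$, and (S10) gives $\mathbb EB\ge Mk/128$. Consequently,
$$\mathbb E\sum_s\|\tilde T_s-T_s\|^2\ge\varrho^2\,\mathbb EB\gtrsim S(S\epsilon)^{-2/d}.$$
Some $F_v$ satisfies this bound, and (S3) completes the proof. ∎

### S2.6 Proof of Theorem 4.1

Let $z_i$ and $\tilde T$ be as in (S4). By absolute continuity, there is $\eta>0$ such that $z_i$ falls in any set of Lebesgue measure at most $\eta$ with probability at most $1/10$. Choose $\varrho$ so that $\binom nb$ balls of radius $\varrho$ have total volume $\eta$.

Fix $i$. Let $E_i$ be the event that $\|\tilde T_s-\sum_{j\in I}z_j\|\le\varrho$ for some $s$ and some $b$-subset $I$ containing $i$. This event does not involve $\pi$. Given $\tilde T$ and the other records, it requires $z_i$ to lie in a union of $S\binom{n-1}{b-1}=\binom nb$ balls of radius $\varrho$.

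If the mechanism is run with $X_i$ replaced by an independent copy, its output is independent of $X_i$ given the other records. In that experiment, $E_i$ has probability at most $1/10$. Marginal privacy therefore gives $P(E_i)\le e/10+\delta<1/2$ in the actual experiment.

Outside $E_i$, the block containing $i$ has error greater than $\varrho$. Hence
$$\mathbb E\sum_s\|\tilde T_s-T_s\|^2=\frac1b\sum_i\mathbb E\|\tilde T_{\pi(i)}-T_{\pi(i)}\|^2\ge\frac{S\varrho^2}2\gtrsim S\binom nb^{-2/d}.$$
Now apply (S4). ∎

### S2.7 Proof of Theorem 4.2

The lower bounds are Theorem 4.1 and Lemma S4, applied to the uniform law. For $b=1$, the upper bound is Theorem 3.1(i). So let $b\ge2$, let $f$ be the density of $F\in\mathcal D_\Lambda$, and put $P=F^{*b}$. Constants now depend on $b,d,\Lambda,\epsilon$. We use three known results.

**(T1)** If $\phi\ge0$ is a probability density with respect to $F^{\otimes b}$, then
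$$W_2^2(\phi F^{\otimes b},F^{\otimes b})\lesssim\int(\phi-1)^2\,dF^{\otimes b}.$$
This combines $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu)}$ (Peyre, 2018) with the Poincaré inequality on a cube. Summation is Lipschitz, so also $W_2^2(\nu,P)\lesssim\chi^2(\nu\|P)$.

**(T2)** For probability measures on $[0,b]^d$, with $\mathcal Q_j$ now its dyadic partitions, and for any $J\ge1$,
$$W_2^2(\nu,\nu')\lesssim4^{-J}+\sum_{j=1}^J4^{-j}\sum_{Q\in\mathcal Q_j}|\nu(Q)-\nu'(Q)|$$
(Weed and Bach, 2019, Proposition 1).

**(T3)** Fix $\epsilon$. Suppose that $1/\delta$, the size of the data universe and the number of $[-1,1]$-valued queries are polynomial in $n$. Then an $(\epsilon,\delta)$-DP algorithm returns all their empirical averages to within $n^{-1/2}(\log n)^C$, with probability at least $1-1/n$ (Hardt and Rothblum, 2010).

**Lemma S5.** *Let $X_1,\dots,X_m$ be i.i.d. from $F$, with $m\ge b$. Let $\nu_m$ be the conditional law of the sum over a uniformly random $b$-subset. Then*
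$$\mathbb EW_2^2(\nu_m,P)\lesssim m^{-2b/d}+m^{-1}\log(2m).$$

*Proof.* Expand each point mass as $F+(\delta_{X_i}-F)$. This gives the Hoeffding decomposition $\nu_m=P+\sum_{j=1}^b\binom bjU_j$. Here $U_j$ averages, over $j$-subsets $I$, the convolution of $F^{*(b-j)}$ with the signed measures $\delta_{X_i}-F$ for $i\in I$. Terms from distinct subsets are uncorrelated, and each $U_j$ has total mass zero.

**Lower-order terms.** For $j<b$, the measure $U_j$ has a density. At a point $t$, its term for $I$ is an orthogonal projection of the variable $f^{*(b-j)}(t-\sum_{i\in I}X_i)$. This variable lies in $[0,\Lambda]$ and has mean $f^{*b}(t)$. Hence
$$\mathbb EU_j(t)^2\le\Lambda f^{*b}(t)\Big/\binom mj\le\Lambda f^{*b}(t)/m.$$
Put $g=\sum_{j<b}\binom bjU_j/f^{*b}$ and $\chi=\int g^2dP$. Integrating over $[0,b]^d$ gives $\mathbb E\chi\lesssim1/m$.

Let $\nu'$ be $(1+g)_+P$ normalized to a probability measure. Since $(1+g)_-\le g^2$, the normalizing constant lies in $[1,1+\chi]$, and $\nu'-(1+g)P$ has total variation norm at most $2\chi$. Taking positive parts does not increase variance, so $\chi^2(\nu'\|P)\le\chi$. By (T1), $\mathbb EW_2^2(\nu',P)\lesssim1/m$.

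**Top-order term.** Write $L=\binom mb$. The same projection argument gives $\mathbb EU_b(Q)^2\le P(Q)/L$. By Cauchy–Schwarz, $\mathbb E\sum_{Q\in\mathcal Q_j}|U_b(Q)|\le2^{jd/2}L^{-1/2}$.

Since $\nu_m=(1+g)P+U_b$, applying (T2) with $2^{Jd}\asymp L$ gives
$$\mathbb EW_2^2(\nu_m,\nu')\lesssim\frac1m+4^{-J}+L^{-1/2}\sum_{j=1}^J2^{j(d/2-2)}\lesssim\frac1m+L^{-2/d}+L^{-1/2}\log(2L).$$
The lemma follows from $L\asymp m^b$ and $b\ge2$. ∎

**Lemma S6.** *There is an $(\epsilon/2,1/n)$-DP probability measure $\tilde P$ such that $\mathbb EW_2^2(\tilde P,P)\lesssim(\log n)^C/n$, uniformly over $\mathcal D_\Lambda$.*

*Proof.* Divide $[0,1]^d$ into cells of side $1/n$, indexed by $\mathcal G=\{0,\dots,n-1\}^d$. The vector $p$ of cell probabilities belongs to the set $\mathcal P$ of probability vectors with entries between $n^{-d}/\Lambda$ and $\Lambda n^{-d}$.

**Private Fourier coefficients.** As queries on $\mathcal G$, take the real and imaginary parts of
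$$x\mapsto\mathbf 1_B(x)\exp\{2\pi\mathrm i\,\omega\cdot x/(bn)\},$$
for all boxes $B\subset\mathcal G$ and all $\omega\in\mathbb Z_{bn}^d$. There are polynomially many. Answer them by (T3), and choose $\tilde p\in\mathcal P$ whose query values are closest to the answers in the maximum norm.

Let $\alpha\le2$ be the largest difference between the query values of $p$ and $\tilde p$. Since $p$ is feasible, (T3) and Hoeffding's inequality give $\mathbb E\alpha^2\lesssim(\log n)^C/n$. We claim that
$$\chi^2(\tilde p^{*b}\|p^{*b})\lesssim\alpha^2(\log n)^d.\tag{S11}$$

**Localization near the boundary.** For $t\in\{0,\dots,b(n-1)\}^d$, put $h_k=1+\min\{t_k,\,b(n-1)-t_k\}$. The number of ways to write $t_k$ as a sum of $b$ elements of $\{0,\dots,n-1\}$ is symmetric and unimodal in $t_k$. It equals $\binom{t_k+b-1}{b-1}$ for $t_k<n$, so it is always $\gtrsim h_k^{b-1}$.

Divide the values of $t$ into $O((\log n)^d)$ regions. In each coordinate, a region fixes the nearer endpoint and the power of two $\ell_k$ with $\ell_k\le h_k<2\ell_k$. Fix a region and put $v=\prod_k\ell_k\lesssim n^d$. On this region,
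$$p^{*b}(t)\gtrsim n^{-db}v^{b-1}.\tag{S12}$$
Moreover, in any representation of such a $t$, every summand is within $2\ell_k$ of the chosen endpoint in coordinate $k$. All summands thus lie in one box $B$ with at most $2^dv$ points. On the region, we may therefore replace $p$ and $\tilde p$ in the convolutions by $p\mathbf 1_B$ and $\tilde p\mathbf 1_B$.

**Parseval's identity.** Let $\Phi$ and $\tilde\Phi$ be the Fourier transforms of these two restrictions on $\mathbb Z_{bn}^d$, where the $b$-fold sums do not wrap around. Both transforms are bounded by $O(vn^{-d})$. Both have mean square $O(vn^{-2d})$ over frequencies. Also $|\Phi-\tilde\Phi|\le2\alpha$. The sum of $(\tilde p^{*b}-p^{*b})^2$ over the region is thus at most
$$\operatorname{avg}_\omega|\Phi^b-\tilde\Phi^b|^2\lesssim\alpha^2(vn^{-d})^{2(b-2)}\,vn^{-2d}.$$
Dividing by (S12) bounds the contribution of the region to the divergence by a constant times $\alpha^2(vn^{-d})^{b-2}\lesssim\alpha^2$. This proves (S11).

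**Transport.** Let $\tilde P$ be the law of $t/n$ for $t\sim\tilde p^{*b}$. For $(x_1,\dots,x_b)\in[0,1]^{db}$, let $t(x)$ be the sum of the cell indices, and put $\phi=\tilde p^{*b}(t(x))/p^{*b}(t(x))$. Under $\phi F^{\otimes b}$, the point $t(x)/n$ has law $\tilde P$ and lies within $O(1/n)$ of $\sum_jx_j$. By (T1) and (S11),
$$W_2^2(\tilde P,P)\lesssim\alpha^2(\log n)^d+n^{-2}.\qquad∎$$

**Sequential coupling.** Compute $\tilde P$ without using $\pi$, and reveal the blocks in order. Given the data and the first $s-1$ blocks, $T_s$ is the sum over a uniform $b$-subset of the remaining records. Call its conditional law $\nu^{(s)}$. Draw $T'_s$ given $T_s$ from an optimal coupling of $\nu^{(s)}$ and $\tilde P$, using fresh randomness. Output
$$\tilde T=\Pi T'+(\tilde T_+/S,\dots,\tilde T_+/S),\qquad G(\mathbf u)=\frac1b\sum_su_s\tilde T_s,$$
where $\tilde T_+$ is the Laplace release of $\sum_iX_i$ with budget $\epsilon/2$.

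Given the data, $\tilde P$ and all earlier blocks and draws, $T'_s$ has law $\tilde P$. Thus, for every data set, $T'_1,\dots,T'_S$ are i.i.d. from $\tilde P$ once $\pi$ is averaged out. The output is then a post-processing of $(\tilde P,\tilde T_+)$, so it is marginally private.

Since $\pi$ is independent of the data, the $n-(s-1)b$ records remaining at step $s$ are i.i.d. from $F$. Lemmas S5 and S6 and the triangle inequality give
$$\mathbb E\sum_s\|T'_s-T_s\|^2\lesssim\sum_{j=1}^S\Big\{(jb)^{-2b/d}+\frac{\log(2jb)}{jb}\Big\}+(\log n)^C\lesssim n^{1-2b/d}+(\log n)^{C'}.$$
Finally,
$$\|\tilde T-T\|_*^2\le\sum_s\|T'_s-T_s\|^2+2\Big\|\tilde T_+-\sum_iX_i\Big\|^2,$$
and (1) completes the proof. ∎
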